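\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}

\title{The limits of bias--corrected ROC analysis with many classes:\\
a sharp $K^{8/3}$ threshold under likelihood ratio ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for verification bias have been carried over from the receiver operating characteristic (ROC) curve to the three--class ROC surface, and the formulas make sense for any number $K$ of classes. We determine how far this extension can go for the hypervolume under the ROC manifold. Suppose that the classes are ordered in likelihood ratio, that each has prevalence at least $1/(2K)$, and that $m$ subjects can be verified on average. Then the minimax relative error, truncated at one, is $\min(1,K^{4/3}/\sqrt m)$ up to absolute constants. The lower bound holds for all estimators and all verification designs, including sequential ones, however many unverified subjects are available. Inverse probability weighting attains the rate when the verification probabilities are known and comparable to their mean. The least favourable test is not the useless one, whose variance corresponds to $K^{5/2}$ verifications. If the classes are only stochastically ordered, the required sample size grows faster than exponentially in $K$.
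\end{abstract}

\noindent\emph{Keywords:} verification bias, missing at random, hypervolume under the ROC manifold, likelihood ratio order, minimax lower bound.

\section{Introduction}

A continuous diagnostic test $T$ is useful to the extent that it ranks patients according to the severity of their disease. With two classes, this ability is summarized by the area under the ROC curve. With three ordered classes, one uses the volume under the ROC surface (VUS). With $K$ ordered classes, such as the stages of a tumour or the levels of a clinical scale, the corresponding summary is the hypervolume
\[
\mu=\Pr(X_1<X_2<\dots<X_K),
\]
where $X_1,\dots,X_K$ are the test results of independent subjects, one from each class \cite{scu,nak,lif}. A useless test has $\mu=1/K!$, and good tests can also have very small values of $\mu$. When $K$ is large, an estimate is therefore informative only if its \emph{relative} error is small.

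The true class is established by a gold standard, which is often applied to only some of the subjects. If their selection depends on the test result or on covariates, an analysis of the verified subjects alone suffers from verification bias. Under the missing at random (MAR) assumption, Alonzo and Pepe \cite{alo} gave four corrections for the ROC curve: full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and the semiparametric efficient (SPE) estimator. To Duc, Chiogna and Adimari \cite{tca} extended all four to three classes, obtaining consistent and asymptotically normal estimators of the ROC surface and of the VUS. Related work treats weighting \cite{zha}, nearest--neighbour imputation \cite{knn} and nonignorable verification \cite{ni}, again with three classes.

The VUS estimators of \cite{tca} can be written down for any $K$. However, the inferential results that we know of, with or without verification bias \cite{nak,ter,lif,tca,zha}, keep $K$ fixed. They do not say how many verifications a finer classification costs, or whether another estimator or design could cost much less. The closest result with growing $K$ is combinatorial. Clifton et al.\ \cite{cli} study the occurrence of the subsequence $1,2,\dots,K$ in a random multiset permutation, which amounts to asking when the empirical hypervolume of a useless test is nonzero.

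In this paper we answer both questions, up to absolute constants, for classes that are ordered in likelihood ratio and have prevalences at least $1/(2K)$. In the worst case, a small relative error $\delta$ requires a number of verifications of order
\[
K^{8/3}/\delta^2 ,
\]
and this number is sufficient for the IPW estimator under random verification. The main step is a sharp inequality for independent random variables conditioned to be increasing (Theorem~\ref{t:key}). It controls all the terms in the Hoeffding decomposition of the estimator, with no smoothness or boundedness condition on the densities or their ratios.

Two ideas come from probability theory. The first is to express a second moment through the meetings of two independent paths, as for directed polymers \cite{bol}, and to iterate a one--step bound as in Khas'minskii's lemma \cite{kha}. The second is that a random walk in a linear potential of slope $\lambda$ is confined to a width $\lambda^{-1/3}$ \cite{hry,fer,iof}, which suggested our least favourable test. We use no theorem from these works. In particular, they concern given potentials, whereas the upper bound has to hold for every ordered family of densities.

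Section 2 recalls the three--class estimators. Section 3 gives their extension, its risk and asymptotic distribution, and the lower bound. Section 4 contains two analytical illustrations, and Section 5 concludes. The longer proofs are in the appendices.

\section{Background}

\subsection{Notation and assumptions}

Each of $n$ subjects has a test result $T$, a covariate vector $A$ and a disease status $D=(D_1,\dots,D_K)$, where $D_k=1$ if the subject is in class $k$ and $D_k=0$ otherwise. The status is observed only if the verification indicator $V$ equals one. We write
\[
\theta_k=\Pr(D_k=1),\qquad \rho_k=\Pr(D_k=1\mid T,A),\qquad \pi=\Pr(V=1\mid T,A),
\]
and $\theta_*=\min_k\theta_k>0$. In class $k$, the test has density $f_k$ and distribution function $F_k$. Throughout, $X_1,\dots,X_K$ are independent with densities $f_1,\dots,f_K$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We use the following assumptions.
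\begin{enumerate}[({A}1)]
\item $V$ and $D$ are independent given $(T,A)$ (MAR).
\item The vectors $(D_i,T_i,A_i,V_i)$, $i=1,\dots,n$, are iid.
\item The classes are ordered in likelihood ratio: $f_j(s)f_k(t)\ge f_j(t)f_k(s)$ whenever $j<k$ and $s<t$.
\end{enumerate}
Assumption (A3) says that the odds of a more severe class against a less severe one never decrease as $T$ grows. It holds for ordered shifts of a log--concave density, and for a multinomial logistic model in $T$ with ordered slopes. By the basic composition formula \cite{kar}, it is preserved when independent normal noise is added to $T$. Hence it holds in all four simulation studies of \cite{tca}.

Under (A3), removing an inversion from $(t_1,\dots,t_K)$ does not decrease $\prod_k f_k(t_k)$. So every ordering of $X_1,\dots,X_K$ has probability at most $\mu$. It follows that $\mu\ge1/K!$ and that
\begin{equation}\label{e:pk}
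p_k(t):=\mu^{-1}\Pr(X_1<\dots<X_K\mid X_k=t)\le K,
\end{equation}
because the event that the variables other than $X_k$ are increasing is a union of $K$ orderings.

We measure the error of an estimator by
\[
\cR(\hat\mu)=\E\min\{1,|\hat\mu/\mu-1|\}.
\]

\subsection{Bias correction for the VUS}

For $K=3$ and a continuous test, the estimators of \cite{tca} are
\[
\frac{\sum \I(T_i<T_j<T_l)\,\tilde D_{1i}\tilde D_{2j}\tilde D_{3l}}{\sum \tilde D_{1i}\tilde D_{2j}\tilde D_{3l}},
\]
where the sums run over distinct indices and $\tilde D_{ki}$ is an observable substitute for $D_{ki}$. Given working versions $\tilde\rho_k$ and $\tilde\pi$ of $\rho_k$ and $\pi$, the SPE substitute is
\begin{equation}\label{e:sub}
\tilde D_{k}=\frac{V}{\tilde\pi}\,D_k+\Big(1-\frac{V}{\tilde\pi}\Big)\tilde\rho_k .
\end{equation}
IPW is the case $\tilde\rho_k=0$, MSI is the case $\tilde\pi=1$, and FI uses $\tilde D_k=\tilde\rho_k$.

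\section{Proposal}

\subsection{Estimators for $K$ classes}

For $K\ge2$, with $\tilde D_k$ as in (\ref{e:sub}), put
\begin{equation}\label{e:est}
\hat\mu=\frac{\sum \I(T_{i_1}<\dots<T_{i_K})\prod_{k=1}^K\tilde D_{ki_k}}{\sum\prod_{k=1}^K\tilde D_{ki_k}}.
\end{equation}
The sums run over distinct $i_1,\dots,i_K$, and $\hat\mu=0$ if the denominator vanishes. We take $\tilde\pi$ and $\tilde\rho_k$ to be fixed functions of $(T,A)$ satisfying, for some $\varepsilon\in(0,1]$ and $\Lambda\ge1$,
\begin{enumerate}[({C}1)]
\item $\tilde\pi=\pi$, or $\tilde\rho_k=\rho_k$ for all $k$;
\item $\varepsilon\le\tilde\pi\le1$ and $\pi\le\Lambda\tilde\pi$;
\item $0\le\tilde\rho_k\le\Lambda\rho_k$ for all $k$, and $\sum_k\tilde\rho_k\le1$.
\end{enumerate}
For IPW with known verification probabilities, these conditions reduce to $\pi\ge\varepsilon$, with $\Lambda=1$. Estimated verification probabilities are discussed after Theorem~\ref{t:up}.

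\subsection{Asymptotic distribution theory}

For distinct $k_1,\dots,k_r$, let
\[
p_{k_1\dots k_r}(t_1,\dots,t_r)=\mu^{-1}\Pr(X_1<\dots<X_K\mid X_{k_1}=t_1,\dots,X_{k_r}=t_r),
\]
and define
\[
M_r=\sum_{k_1<\dots<k_r}\E\, p_{k_1\dots k_r}(X_{k_1},\dots,X_{k_r})^2,\qquad r=1,\dots,K.
\]
The quantity $M_r$ governs the $r$th Hoeffding component of (\ref{e:est}). From (\ref{e:pk}) one gets $M_1\le K^2$, while a useless test has $M_1$ of order $K^{3/2}$ (Section~\ref{s:null}). The worst case lies strictly between the two.

\begin{thm}\label{t:key}
Under (A3), $M_r\le (CK^{5/3})^r$ for $r=1,\dots,K$. For every $K\ge2$ there are densities satisfying (A3) for which $M_1\ge cK^{5/3}$.
\end{thm}

The upper bound is proved in Appendix~\ref{a:key} and the lower bound in Appendix~\ref{a:lf}. To state the consequences, put
\[
\delta^2=\frac{K^{5/3}}{n\varepsilon\theta_*},\qquad
\xi_i=\sum_{k=1}^K\frac{\tilde D_{ki}}{\theta_k}\{p_k(T_i)-1\},\qquad
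\sigma^2=\frac{\E\xi_1^2}{n}.
\]

\begin{thm}\label{t:up}
Under (A1)--(A3) and (C1)--(C3), $\cR(\hat\mu)\le C\Lambda\delta$ for all $n$ and $K\ge2$. Along any sequence of such problems with $\Lambda$ bounded and $\delta\to0$,
\begin{equation}\label{e:lin}
\frac{\hat\mu}{\mu}-1=\frac1n\sum_{i=1}^n\xi_i+O_P(\delta^2).
\end{equation}
If in addition $\sigma/\delta^2\to\infty$, then $(\hat\mu/\mu-1)/\sigma\stackrel{d}{\to}\mathcal N(0,1)$.
\end{thm}

\begin{proof}
Since $\cR\le1$, we may assume that $\Lambda\delta$ is smaller than a suitable absolute constant. Then $n\ge K^{8/3}\ge2K$, because $\theta_*\le1/K$. By (A1) and (C1), $\E(\tilde D_k\mid T,A)=\rho_k$, so that
\begin{equation}\label{e:unb}
\E\{\tilde D_k\,g(T)\}=\theta_k\,\E g(X_k)\qquad\text{for bounded }g.
\end{equation}

For a function $u(k,t)$, put $\|u\|^2=\sum_k\E u(k,X_k)^2$ and $\cT u=\sum_k\tilde D_ku_k$, where $u_k=u(k,T)/\theta_k$. Given $(T,A)$, the second moments of $V/\tilde\pi$ and $1-V/\tilde\pi$ are at most $\Lambda/\varepsilon$ and $2\Lambda/\varepsilon$. By (C3), $(\sum_k\tilde\rho_ku_k)^2\le\Lambda\sum_k\rho_ku_k^2$. Hence
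\[
\E(\cT u)^2\le\frac{6\Lambda^2}{\varepsilon}\,\E\sum_k\rho_ku_k^2\le\frac{6\Lambda^2}{\varepsilon\theta_*}\|u\|^2,
\]
so the operator norm satisfies $\|\cT\|^2\le6\Lambda^2/(\varepsilon\theta_*)$.

Write $(n)_r=n(n-1)\cdots(n-r+1)$. Let $U$ be the numerator of (\ref{e:est}) divided by $(n)_K\,\mu\prod_k\theta_k$. By (\ref{e:unb}), it is a $U$--statistic of order $K$ with mean one. The conditional expectation of its symmetrized kernel given $r$ subjects is
\[
h_r=\frac1{(K)_r}\sum_{k_1,\dots,k_r\text{ distinct}}p_{k_1\dots k_r}(T_1,\dots,T_r)\prod_{i=1}^r\frac{\tilde D_{k_ii}}{\theta_{k_i}}=\frac{\cT^{\otimes r}p}{(K)_r}.
\]
Here $p$ is set to zero when two labels coincide, so $\|p\|^2=r!\,M_r$. The Hoeffding components of $U$ are uncorrelated, and the $r$th has variance at most $\binom Kr^2\binom nr^{-1}\E h_r^2$ \cite[Chapters 11--12]{vdv}. By Theorem~\ref{t:key}, this is at most
\[
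\frac{\|\cT\|^{2r}M_r}{(n)_r}\le\Big(\frac{12\Lambda^2}{n\varepsilon\theta_*}\Big)^rM_r\le(C\Lambda^2\delta^2)^r .
\]
Thus $U=1+U_1+U_2$, where $U_1$ is the first component, $\E U_1^2\le C\Lambda^2\delta^2$ and $\E U_2^2\le C\Lambda^4\delta^4$.

Let $U^0$ be the denominator of (\ref{e:est}) divided by $(n)_K\prod_k\theta_k$. The same argument applies, with $p$ replaced by one and $M_r$ by $\binom Kr\le K^r$. It gives $U^0=1+U_1^0+U_2^0$ with the same bounds. Now $\hat\mu/\mu=U/U^0$. Considering the cases $U^0\ge1/2$ and $U^0<1/2$, we find
\[
\min\{1,|\hat\mu/\mu-1|\}\le2|U-1|+2|U^0-1|,
\]
which proves the risk bound. Since $U_1-U_1^0=n^{-1}\sum_i\xi_i$, we also obtain (\ref{e:lin}).

Finally, the $\xi_i$ are iid with mean zero. By (\ref{e:pk}) and $\sum_k|\tilde D_k|\le2/\varepsilon$, we have $|\xi_i|/n\le2K/(n\varepsilon\theta_*)\le2\delta^2$. If $\sigma/\delta^2\to\infty$, Lindeberg's condition holds and the remainder in (\ref{e:lin}) is $o_P(\sigma)$.
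\end{proof}

For IPW, the rate survives the estimation of $\pi$. The weights are nonnegative, so replacing $\pi_i$ by any positive estimates $\hat\pi_i$ multiplies $\hat\mu$ by a factor between $e^{-2K\zeta}$ and $e^{2K\zeta}$, where $\zeta=\max_i|\log(\hat\pi_i/\pi_i)|$. Since $K/\sqrt n\le\delta$, the relative error remains $O_P(\delta)$ whenever $\delta\to0$ and $\zeta$ has the parametric order $O_P(n^{-1/2})$.

\subsection{Lower bound}

Let $\cP_K$ be the set of distributions of $(T,D)$ that satisfy (A3) and $\theta_*\ge1/(2K)$. The subjects are iid, but we now allow much more freedom in verifying them. In a \emph{design with budget $m$}, the test results of any finite number of subjects are observed first. Subjects are then verified one at a time. Each choice, including the decision to stop, may depend on all the test results, on the classes found so far and on independent randomization. The expected number of verifications must be at most $m$ under every law in $\cP_K$. We omit covariates, since a lower bound for this submodel also applies to any model that allows uninformative ones.

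\begin{thm}\label{t:low}
For all $K\ge2$ and $m\ge1$, every design with budget $m$ and every estimator $\check\mu$,
\[
\sup_{\cP_K}\cR(\check\mu)\ge c\min\{1,K^{4/3}/\sqrt m\}.
\]
Moreover, if $m/K^{8/3}\to0$, then for every fixed $b>1$,
\[
\limsup\ \inf_{\cP_K}\ \Pr(\mu/b\le\check\mu\le b\mu)\le1/2 .
\]
\end{thm}

\begin{proof}
Lemma~\ref{l:lf} provides an absolute constant $K_0$ and, for $K\ge K_0$, laws $P_a\in\cP_K$, $0\le a\le K^{-2/3}/48$, under which $T$ has the same distribution. Their hypervolumes and disease probabilities satisfy
\begin{equation}\label{e:lf}
\mu_a/\mu_0\ge e^{caK},\qquad \sup_t\KL\{\rho^0(t)\,\|\,\rho^a(t)\}\le6a^2K^{-2/3},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. The test results and the decisions of the design contribute nothing to the likelihood ratio. By the chain rule, the divergence between the two laws of all the observed data is at most $6ma^2K^{-2/3}$.

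We use Le Cam's two--point argument \cite[Chapter 2]{tsy}. For every real $u$,
\[
\min\{1,|u/\mu_0-1|\}+\min\{1,|u/\mu_a-1|\}\ge1-\mu_0/\mu_a .
\]
If the divergence is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. One of the two risks is then at least $(1-\mu_0/\mu_a)/4$. The choice $a=(48K)^{-1}\min\{1,K^{4/3}/\sqrt m\}$ gives divergence at most $6/48^2$, and proves the first claim for $K\ge K_0$.

For $K<K_0$, take equal prevalences and densities on $(0,1)$ given by $f_1(t)=1-a(2t-1)$, $f_K(t)=1+a(2t-1)$, and $f_k=1$ otherwise. Compare $a=0$ with $a=1/(3\sqrt m)$. Both laws are in $\cP_K$ and make $T$ uniform, and each verification contributes divergence at most $a^2$. The means of the extreme uniform order statistics give
\[
\mu_a/\mu_0\ge1+2a\,\frac{K-1}{K+1}-a^2\ge1+a/3 .
\]
The same argument yields a lower bound $c/\sqrt m$, which suffices because $K$ is bounded.

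If $m/K^{8/3}\to0$, then $K\to\infty$. We can choose an admissible $a$ with $aK\to\infty$ and $ma^2K^{-2/3}\to0$. The total variation distance then tends to zero, while the intervals $[\mu_0/b,b\mu_0]$ and $[\mu_a/b,b\mu_a]$ are eventually disjoint. This proves the second claim.
\end{proof}

\begin{cor}\label{c:rate}
For all $K\ge2$ and $m\ge1$, with the infimum taken over designs with budget $m$ and over estimators,
\[
c\min\Big\{1,\frac{K^{4/3}}{\sqrt m}\Big\}\le\inf\,\sup_{\cP_K}\cR(\check\mu)\le C\min\Big\{1,\frac{K^{4/3}}{\sqrt m}\Big\}.
\]
\end{cor}

\begin{proof}
For the upper bound, apply Theorem~\ref{t:up} to IPW with $n\ge m$ and $\pi=\varepsilon=m/n$.
\end{proof}

More generally, the IPW estimator attains this rate under any known MAR verification rule whose minimum is comparable to its mean. So does the SPE estimator, at laws where its working disease model satisfies (C3) with $\Lambda$ bounded. No other correction and no sequential design can improve the worst--case error by more than a constant factor.

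Below the threshold, the estimate can be far too small. Suppose that $\pi=m/n$ and $m/K^{8/3}\to0$. Given the numbers verified in each class, the IPW estimator has mean $\mu$, unless one of these numbers is zero, in which case it vanishes. Take $P_0$ and $P_a$ as at the end of the proof of Theorem~\ref{t:low}. By Markov's inequality, the event $\hat\mu>\sqrt{\mu_0\mu_a}$ has vanishing probability under $P_0$, and hence under $P_a$. Thus $\hat\mu/\mu\to0$ in probability under $P_a$, even if every subject is verified.

\section{Two illustrations}

The first illustration shows that a calculation under the null hypothesis understates the cost of many classes. The second shows that (A3) cannot be weakened to the usual stochastic ordering.

\subsection{A useless test}\label{s:null}

If all the $f_k$ are equal, we may take them uniform on $(0,1)$. Then $p_k$ is the $\mathrm{Beta}(k,K-k+1)$ density, and
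\[
M_1=\frac{(K!)^2}{(2K-1)!}\sum_{k=1}^K\binom{2k-2}{k-1}\binom{2K-2k}{K-k}
=\frac{(K!)^2\,4^{K-1}}{(2K-1)!}\sim\Gamma(3/2)\,K^{3/2}.
\]
For IPW with $\pi=m/n$ and equal prevalences, $\sigma^2=K(M_1-K)/m$, whatever the densities. For the useless test this is of order $K^{5/2}/m$.

For the least favourable densities of Appendix~\ref{a:lf}, $\sigma^2$ is of order $K^{8/3}/m$. These are smoothed Laplace densities on $[0,K+1]$, centred at $1,\dots,K$, and each is within a factor $e^{1/8}$ of the uniform density. The reason for the difference is the following. Given that the $K$ results are increasing, $X_k$ fluctuates over a width $\sqrt K$ for the uniform density on this interval. The weak Laplace potential reduces the width to $K^{1/3}$. So the influence of class $k$ is carried by a fraction $K^{-2/3}$ of its subjects, instead of a fraction $K^{-1/2}$.

\subsection{Stochastically ordered classes}

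\begin{prop}
Let $K=2h+1\ge3$. Consider the laws with equal prevalences and $F_1\ge F_2\ge\dots\ge F_K$, and suppose that all subjects are verified. If $n\le K(h+1)!/2$, every estimator has $\cR\ge1/8$ at one of these laws.
\end{prop}

\begin{proof}
Let $u_j$ be the uniform density on $(j,j+1)$. For $0\le\beta\le1$, put
\[
f_k=\frac{u_0+u_k}2\quad(k\le h),\qquad
f_{h+1}=\beta u_{h+1}+(1-\beta)\frac{u_0+u_{K+1}}2,\qquad
f_k=\frac{u_k+u_{K+1}}2\quad(k\ge h+2).
\]
These densities are stochastically ordered. The first $h$ variables are increasing exactly when, for some $j\le h$, the first $j$ lie in $(0,1)$ in the right order and the others lie in their own intervals. This has probability $2^{-h}s_h$, where $s_h=\sum_{j=0}^h1/j!\ge2$. The last $h$ variables behave symmetrically. Conditioning on the interval that contains $X_{h+1}$ gives
\[
\mu(\beta)=4^{-h}s_h\Big\{\beta s_h+\frac{1-\beta}{(h+1)!}\Big\}.
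\]
For $\beta=1/(h+1)!$ we get $\mu(\beta)\ge2\mu(0)$. The total variation distance between the two laws of the sample is at most $n\beta/K\le1/2$. The two--point argument of Theorem~\ref{t:low} completes the proof.
\end{proof}

\section{Conclusions}

Under likelihood ratio ordering and comparable prevalences, $m$ verifications allow uniformly consistent estimation of the hypervolume, in relative terms, exactly when $K=o(m^{3/8})$. The weighting estimator of \cite{tca}, extended in the obvious way, reaches this limit when the verification probabilities are known and comparable to their mean.

The results concern the order of dependence on $K$. The constants in our proofs are not suitable for planning a study with a few classes. The lower bound is for the whole class $\cP_K$, so it does not exclude faster rates under a correctly specified linear multinomial logistic model. The upper bound covers fixed working models and IPW with estimated weights, but not imputation with a disease model fitted to the same data. That case, and the sharp constant in Theorem~\ref{t:key}, remain open.

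\appendix

\section{The upper bound in Theorem~\ref{t:key}}\label{a:key}

In this appendix $K\ge1$ is arbitrary. We represent the conditioned variables as a birth process and bound the weighted meetings of two independent copies of it. We then iterate this bound.

\medskip\noindent
{\bf Reduction to regular densities}.
Each term of $\mu^2M_r$ is the probability that two vectors are both increasing, where the vectors share $r$ given coordinates and are otherwise independent. Add independent $\mathcal N(0,s^2)$ noise to the $2K-r$ variables involved. There are almost surely no ties, so these probabilities and $\mu$ converge as $s\to0$. The smoothed densities are positive and continuous, and satisfy (A3). Transforming $T$ by $K^{-1}\sum_kF_k$ changes neither (A3) nor $M_r$. We may therefore assume that the $f_k$ are positive, bounded and continuous on $(0,1)$, with $f_{k+1}/f_k$ nondecreasing.

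\medskip\noindent
{\bf The birth process}.
Put $b_K=1$ and
\[
b_{k-1}(t)=\int_t^1f_kb_k=\Pr(t<X_k<\dots<X_K).
\]
For $1\le k\le K$ and $t<1$, define
\[
\eta_k=\frac{f_kb_k}{b_{k-1}}=-\frac{b_{k-1}'}{b_{k-1}},\qquad
L_k=\frac{F_kb_k}{b_{k-1}},\qquad R_k=\frac{(1-F_k)b_k}{b_{k-1}}.
\]
All three are set to zero for $k>K$.

For $0\le j\le K$ and $0\le s<1$, let $\Pr_{j,s}$ be the law of $(X_{j+1},\dots,X_K)$ given $s<X_{j+1}<\dots<X_K$. Put $N_t=j+\#\{k>j:X_k\le t\}$ for $t\ge s$. Given the past and $N_t=k-1$, the probability of no jump in $(t,t']$ is $b_{k-1}(t')/b_{k-1}(t)$. So $N$ is a Markov birth process with generator
\[
\cG g(j,t)=\partial_tg(j,t)+\eta_{j+1}(t)\{g(j+1,t)-g(j,t)\}.
\]
It makes at most $K$ jumps, so
\begin{equation}\label{e:jumps}
\E_{j,s}\int_s^1\eta_{N_t+1}(t)\ud t\le K .
\end{equation}
On $[s,t_1]$ with $t_1<1$, the rates are bounded and the functions to which we apply $\cG$ are Lipschitz in $t$. Dynkin's formula is always applied on such an interval, and we then let $t_1\uparrow1$ by monotone convergence.

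Finally, define $Y_K=1$ and
\[
Y_j=\frac{2K+L_{j+1}Y_{j+1}}{K+j},\qquad j=K-1,\dots,0 .
\]

\begin{lem}\label{l:basic}
\begin{enumerate}[(a)]
\item $\eta_{k+1}\le\eta_k$, $\ L_{k+1}\le L_k$ and $\ \eta_kL_{k+1}\le\eta_{k+1}L_k$.
\item $L_k'=\eta_k+L_k(\eta_k-\eta_{k+1})$.
\item For $j<K$, $\ 1\le Y_{j+1}\le Y_j$ and $L_{j+1}Y_{j+1}\le2KY_j$. Also $Y_0(0)=2$.
\item $L_{N_t+1}(t)+K-N_t$ and $Y_{N_t}(t)$ are nonnegative supermartingales.
\end{enumerate}
\end{lem}

\begin{proof}
The ratio $b_K/b_{K-1}$ is nondecreasing. If $b_{k+1}/b_k$ is nondecreasing, then so is $f_{k+1}b_{k+1}/(f_kb_k)$, and hence so is the ratio $b_k/b_{k-1}$ of the tail integrals. Taking logarithmic derivatives gives $\eta_k\ge\eta_{k+1}$. By (A3), $g_k=f_k/F_k$ is nondecreasing in $k$. Since $L_k=\eta_k/g_k$, part (a) follows. Part (b) follows by differentiation. Part (c) follows from the recursion, using downward induction, part (a) and $L_1(0)=0$.

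By (a) and (b), $L_{j+1}'+\eta_{j+1}(L_{j+2}-L_{j+1})\le\eta_{j+1}$, which gives the first supermartingale. For the second, unfold the recursion:
\[
Z_j:=\frac{b_jY_j}{2K}=\sum_{k=j}^Kc_{jk}\Pi_{jk},\qquad
c_{jk}=\prod_{i=j}^k\frac1{K+i},\qquad \Pi_{jk}=F_{j+1}\cdots F_k\,b_k .
\]
For $j<K$ we have $b_j\,\cG Y(j,\cdot)=2K(Z_j'+f_{j+1}Z_{j+1})$, and
\[
Z_j'+f_{j+1}Z_{j+1}=\sum_{k=j+1}^K\Pi_{jk}\Big\{c_{jk}\sum_{i=j+1}^kg_i-c_{j,k-1}\,g_k+c_{j+1,k}\,g_{j+1}\Big\}.
\]
Since $g_i\le g_k$ for $i\le k$, each brace is at most $c_{jk}g_k\{(k-j)-(K+k)+(K+j)\}=0$.
\end{proof}

\noindent
{\bf Meetings of two copies}.
Let $N$ and $N'$ be independent copies, both started at $(j,s)$. For $G\ge0$, put
\[
\cJ_{j,s}(G)=\E_{j,s}\int_s^1\I(N_t=N_t')\,G(N_t,t)\ud t,\qquad \cJ^*(G)=\sup_{j,s}\cJ_{j,s}(G).
\]
The next lemma is the source of the exponent $5/3$.

\begin{lem}\label{l:meet}
The function $G_0(j,\cdot)=\eta_{j+1}L_{j+1}\I(L_{j+1}\le8K)$ satisfies $\cJ^*(G_0)\le CK^{5/3}$.
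\end{lem}

\begin{proof}
Put $B=64K$ and $\ell=\lceil K^{1/3}\rceil$. Start both copies at a state $(j_0,s)$ with $L_{j_0+1}(s)\le8K$. Let $\tau$ be the first time at which $L_{N_t+1}(t)$ or $L_{N_t'+1}(t)$ reaches $B$, with $\tau=1$ if there is none. These two processes only jump downwards. So, up to time $\tau$, we have $L_k(t)\le B$ for every $k>\min(N_t,N_t')$.

\smallskip
\emph{Step 1: the rates at nearby states are close on average.} Define
\[
H(j,\cdot)=\max_{j<k\le j+\ell+1}L_k(\eta_{j+1}-\eta_{k+1}),\qquad
\Phi(j,\cdot)=\sum_{k=j+1}^{j+\ell+1}\chi(L_k),\qquad \chi(u)=2u-\frac{u^2}{2B}.
\]
On $[0,B]$ we have $0\le\chi\le2B$ and $1\le\chi'\le2$. Fix a state with $j<K$ and $L_{j+1}\le B$. Write $\lambda=\eta_{j+1}$, $e_k=\eta_k-\eta_{k+1}$ and $\Delta_k=L_k-L_{k+1}$. By Lemma~\ref{l:basic}(a), $L_ke_k\le\eta_k\Delta_k\le\lambda\Delta_k$ for $k>j$. The $k$th term of $\cG\Phi$ is therefore
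\begin{align*}
\chi'(L_k)(\eta_k+L_ke_k-\lambda\Delta_k)-\frac{\lambda\Delta_k^2}{2B}
&\le2\lambda-(\lambda-\eta_k)\Delta_k-\frac{\lambda\Delta_k^2}{2B}\\
&\le2\lambda-\frac{L_k^2}{2B\lambda}\{2(\lambda-\eta_k)e_k+e_k^2\}\\
&=2\lambda-\frac{L_k^2}{2B\lambda}\{(\lambda-\eta_{k+1})^2-(\lambda-\eta_k)^2\}.
\end{align*}
The second line uses $\Delta_k\ge L_ke_k/\lambda$ and $L_k\le B$. The last braces are nonnegative and telescope, and $L_k$ is nonincreasing in $k$. Keeping the negative terms up to the index that attains $H$, we get
\[
\cG\Phi\le2(\ell+1)\lambda-\frac{H^2}{2B\lambda}.
\]
At $j=K$, both $H$ and $\cG\Phi$ vanish, and we read $H^2/\lambda$ as zero. Dynkin's formula and (\ref{e:jumps}) give
\[
\E\int_s^\tau\frac{H(N_t,t)^2}{\eta_{N_t+1}(t)}\ud t\le2B(\ell+1)(2B+2K)\le16\ell B^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{e:jumps}),
\begin{equation}\label{e:H}
\E\int_s^\tau H(N_t,t)\ud t\le4B\sqrt{\ell K}.
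\end{equation}
The same bound holds for $N'$.

\smallskip
\emph{Step 2: an inequality of Tanaka type.} For integers $d\ge0$, let $w_d=(1-d/\ell)_+$ and $\psi(d)=\sum_{i\ge d}w_i$. Then $1\le\psi(0)\le\ell$ and $\psi(1)=\psi(0)-1$. Let $x\le y$ be the positions of the two copies, put $d=y-x$, and consider
\[
\Psi=\psi(d)\,L_{y+1}(t).
\]
Write $\lambda=\eta_{x+1}$, $\nu=\eta_{y+1}$, $\bar\nu=\eta_{y+2}$ and $L=L_{y+1}$. Let $\cG_2$ be the generator of the pair. Lemma~\ref{l:basic} gives $L'=\nu+L(\nu-\bar\nu)$ and $\nu L_{y+2}\le\bar\nu L$.

If $d=0$, either copy may jump, and
\begin{align*}
\cG_2\Psi&\le\psi(0)\{\nu+L(\nu-\bar\nu)\}+2L\{\psi(1)\bar\nu-\psi(0)\nu\}\\
&=\psi(0)\nu-L\{\psi(0)(\nu-\bar\nu)+2\bar\nu\}\ \le\ \ell\nu-L\nu .
\end{align*}
If $d\ge1$, the time derivative and the jumps of the upper and lower copies give
\begin{align*}
\cG_2\Psi&\le\psi(d)\{\nu+L(\nu-\bar\nu)\}+L\{\psi(d+1)\bar\nu-\psi(d)\nu\}+L\lambda w_{d-1}\\
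&=\psi(d)\nu+L(\lambda w_{d-1}-\bar\nu w_d).
\end{align*}
The last term vanishes for $d>\ell$. For $1\le d\le\ell$ it equals $L(\lambda-\bar\nu)w_{d-1}+L\bar\nu/\ell$, which is at most $H(x,t)+B\nu/\ell$ before time $\tau$. In all cases,
\[
\cG_2\Psi\le-\I(d=0)L\nu+(\ell+B/\ell)\nu+H(x,t).
\]
Now $\nu\le\eta_{N_t+1}$, $H(x,t)\le H(N_t,t)+H(N_t',t)$ and $0\le\Psi\le\ell B$. Dynkin's formula, (\ref{e:jumps}) and (\ref{e:H}) yield
\begin{equation}\label{e:stop}
\E\int_s^\tau\I(N_t=N_t')\,G_0(N_t,t)\ud t\le\ell B+\Big(\ell+\frac B\ell\Big)K+8B\sqrt{\ell K}\le CK^{5/3}.
\end{equation}

\smallskip
\emph{Step 3: removing the stopping time.} By (\ref{e:jumps}), $\cJ^*(G_0)\le8K^2$ is finite. Apply the strong Markov property at the first time at which $N_t=N_t'$ and $L_{N_t+1}(t)\le8K$. It shows that the supremum in $\cJ^*(G_0)$ can be restricted to the starting states considered above. For these, Lemma~\ref{l:basic}(d) and the maximal inequality give $\Pr(\tau<1)\le2\cdot9K/B<1/2$. Restarting at the first time $t\ge\tau$ with $N_t=N_t'$, we obtain from (\ref{e:stop})
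\[
\cJ^*(G_0)\le CK^{5/3}+\tfrac12\cJ^*(G_0).\qedhere
\]
\end{proof}

\noindent
{\bf Unbounded weights}.
The weight $L$ is not bounded, and the supermartingale $Y$ serves to control it. For $z>0$, let $G^{[z]}(j,t)=G(j,t)\,\I\{z\le Y_j(t)<2z\}$.

\begin{lem}\label{l:level}
If $\cJ^*(G^{[z]})\le\alpha z$ for all $z>0$, then $\cJ_{j,s}(G)\le3\alpha Y_j(s)$ for all $(j,s)$.
\end{lem}

\begin{proof}
Let $y=Y_j(s)$. The integral defining $\cJ_{j,s}(G^{[z]})$ receives no contribution before the first time at which $N_t=N_t'$ and $Y_{N_t}(t)\ge z$. For such a time to exist, both copies must reach the level $z$. By independence and the maximal inequality, this has probability at most $\min(1,y^2/z^2)$. Using the strong Markov property and summing over $z=2^iy$, $i\in\mathbb Z$, we get
\[
\cJ_{j,s}(G)\le\sum_{i\in\mathbb Z}\min(1,4^{-i})\,\alpha2^iy=3\alpha y.\qedhere
\]
\end{proof}

For $j<K$, put $G_L(j,\cdot)=\eta_{j+1}L_{j+1}Y_{j+1}$ and $G_R(j,\cdot)=\eta_{j+1}R_{j+1}Y_{j+1}$. Both are zero for $j=K$.

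\begin{lem}\label{l:one}
For all $(j,s)$, $\ \cJ_{j,s}(G_L+G_R)\le CK^{5/3}\,Y_j(s)$.
\end{lem}

\begin{proof}
We begin with $G_L^{[z]}$. At states with $L_{j+1}\le8K$, it is at most $2zG_0$. Let $\mathcal S$ be the set of states with $L_{j+1}>8K$ and $z\le Y_j<2z$. On $\mathcal S$, Lemma~\ref{l:basic}(c) gives
\[
G_L\le4Kz\,\eta_{j+1}\qquad\text{and}\qquad Y_{j+1}<z/2.
\]
So, after a jump made from $\mathcal S$, the supermartingale $Y_{N_t}(t)$ returns to the level $z$ with probability at most $1/2$. The expected number of such jumps, which equals $\E\int\eta_{N_t+1}\I\{(N_t,t)\in\mathcal S\}\ud t$, is therefore at most two. Hence $\cJ^*(G_L^{[z]})\le2z\cJ^*(G_0)+8Kz$. Lemmas~\ref{l:meet} and~\ref{l:level} give
\begin{equation}\label{e:GL}
\cJ_{j,s}(G_L)\le CK^{5/3}\,Y_j(s).
\end{equation}

We treat $G_R$ by reflection. For $k>j$, the density of $X_k$ under $\Pr_{j,s}$ is
\[
q_{j,s}(k,t)=\Pr\nolimits_{j,s}(N_t=k-1)\,\eta_k(t).
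\]
We have $\eta_kL_k=\eta_k^2F_k/f_k$, $Y\ge1$ and $Y_0(0)=2$. So (\ref{e:GL}) at $(0,0)$ implies
\begin{equation}\label{e:left}
\sum_{k=1}^K\int_0^1q_{0,0}(k,t)^2\,\frac{F_k(t)}{f_k(t)}\ud t\le CK^{5/3}.
\end{equation}
This holds for every regular ordered family, of any size. For $j<K$, apply it to the $K-j$ variables
\[
\frac{1-X_K}{1-s},\ \dots,\ \frac{1-X_{j+1}}{1-s},
\]
where each $X_k$ is first conditioned on $X_k>s$. Their densities are regular and satisfy (A3). Undoing the change of variable turns (\ref{e:left}) into
\[
\sum_{k>j}\int_s^1q_{j,s}(k,t)^2\,\frac{1-F_k(t)}{f_k(t)}\ud t\le CK^{5/3}.
\]
The left side is $\cJ_{j,s}(G_1)$, where $G_1(i,\cdot)=\eta_{i+1}R_{i+1}$. Thus $\cJ^*(G_1)\le CK^{5/3}$. Since $G_R^{[z]}\le2zG_1$, Lemma~\ref{l:level} completes the proof.
\end{proof}

\noindent
{\bf Iteration}.
Define the positive operator
\[
\cK g(j,s)=\sum_{k>j}\int_s^1\frac{q_{j,s}(k,t)^2}{f_k(t)}\,g(k,t)\ud t .
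\]
Let $k_1<\dots<k_r$. Given $X_1<\dots<X_K$, the vector $(X_{k_1},\dots,X_{k_r})$ has density $p_{k_1\dots k_r}\prod_if_{k_i}$. By the Markov property, this density also equals $\prod_iq_{k_{i-1},t_{i-1}}(k_i,t_i)$, with $(k_0,t_0)=(0,0)$. Therefore $M_r=(\cK^r1)(0,0)$.

Since $\eta_k^2/f_k=\eta_k(L_k+R_k)$, Lemma~\ref{l:one} says exactly that $\cK Y\le CK^{5/3}Y$. Using $Y\ge1$, we conclude that
\[
M_r\le(\cK^rY)(0,0)\le2\,(CK^{5/3})^r .
\]
This proves the upper bound in Theorem~\ref{t:key}.

\section{The least favourable distributions}\label{a:lf}

Let $\ell=K^{1/3}$, and put
\[
v(u)=\sqrt{1+u^2}-1,\qquad \varphi(u)=\frac1{1+u^2}=\frac1{\{1+v(u)\}^2}.
\]
For $t\in[0,K+1]$, define
\[
W_k(t)=\frac1{8\ell^2}\,v\Big(\frac{t-k}\ell\Big),\qquad \varphi_k(t)=\varphi\Big(\frac{t-k}\ell\Big).
\]
Since $v(u)\le|u|$, we have $0\le W_k\le1/8$. Let $P_0$ be the law under which the class and the test result have joint density proportional to $e^{-W_k(t)}$. Let $P_a$ have the same distribution of $T$, and disease probabilities
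\[
\rho_k^a(t)=\frac{\rho_k^0(t)\,e^{a\varphi_k(t)}}{z_a(t)},\qquad z_a(t)=\sum_k\rho_k^0(t)\,e^{a\varphi_k(t)}.
\]
Both $\rho_k^0$ and the class densities $f_k^0$ are at most $e^{1/8}/K$. Both $\sum_k\varphi_k(t)$ and $\int\varphi_k$ are at most $5\ell$. Hence
\begin{equation}\label{e:small}
\sum_k\rho_k^0(t)\varphi_k(t)\le\frac{6\ell}K,\qquad \int f_k^0\varphi_k\le\frac{6\ell}K .
\end{equation}
So the perturbation affects few subjects. The next lemma shows that it nevertheless affects a fixed fraction of the members of a correctly ordered $K$--tuple.

\begin{lem}\label{l:loc}
Let $Q$ be the law of $(X_1,\dots,X_K)$ given $X_1<\dots<X_K$, for the densities $f_k^0$. Then $\E_Q\sum_k\varphi_k(X_k)\ge c_0K$ for an absolute constant $c_0>0$.
\end{lem}

\begin{proof}
Let $Q_0$ be the law of the order statistics of $K$ uniform points in $[0,K+1]$. Put $W=\sum_kW_k(X_k)$ and $Z=\E_{Q_0}e^{-W}$. Then $\mathrm dQ/\mathrm dQ_0=e^{-W}/Z$, and $\KL(Q\|Q_0)\ge0$ gives
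\begin{equation}\label{e:gibbs}
\E_QW\le-\log Z .
\end{equation}

To bound $Z$ from below, choose integers $0=k_0<\dots<k_J=K+1$ with gaps $n_j=k_j-k_{j-1}$ in $[\ell^2,3\ell^2]$. Then $J\le2\ell$. Let $\mathcal E$ be the event that $|X_{k_j}-k_j|\le\ell/4$ for all $0<j<J$. Under $Q_0$, these $J-1$ order statistics have density
\[
\frac{\prod_{j=1}^J\gamma_{n_j}(t_j-t_{j-1})}{\gamma_{K+1}(K+1)},\qquad t_0=0,\quad t_J=K+1,
\]
where $\gamma_i$ is the $\mathrm{Gamma}(i,1)$ density. The denominator is at most one. By Stirling's formula, $\gamma_i(u)\ge c/\sqrt i$ when $|u-i|\le\sqrt i/2$. Therefore
\[
Q_0(\mathcal E)\ge(\ell/2)^{J-1}(c/\ell)^J\ge e^{-C\ell}.
\]

Given these order statistics, and for $k_{j-1}<k<k_j$, the variable $(X_k-t_{j-1})/(t_j-t_{j-1})$ has a $\mathrm{Beta}(k-k_{j-1},k_j-k)$ law. On $\mathcal E$, the conditional mean of $X_k$ is thus within $\ell/4$ of $k$. Its conditional variance is at most $(2n_j)^2/(4n_j)\le3\ell^2$. So $\E_{Q_0}(|X_k-k|\mid\mathcal E)\le2\ell$ for every $k$, and $\E_{Q_0}(W\mid\mathcal E)\le\ell/4$.

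Jensen's inequality now gives $Z\ge Q_0(\mathcal E)e^{-\ell/4}\ge e^{-C\ell}$. By (\ref{e:gibbs}) and $\ell^3=K$,
\[
\frac1K\sum_k\E_Q\,v\Big(\frac{X_k-k}\ell\Big)\le C .
\]
The function $(1+v)^{-2}$ is convex and decreasing in $v$, so a second application of Jensen's inequality proves the lemma.
\end{proof}

The lower bound in Theorem~\ref{t:key} follows. Under $Q$, $X_k$ has density $p_kf_k^0$. By the Cauchy--Schwarz inequality, $\varphi_k^2\le\varphi_k$ and (\ref{e:small}),
\[
c_0^2K^2\le\Big(\sum_k\int p_k\varphi_kf_k^0\Big)^2\le M_1\sum_k\int\varphi_k^2f_k^0\le6\ell M_1 .
\]
The densities $f_k^0$ satisfy (A3) because $v$ is convex.

\begin{lem}\label{l:lf}
There is an absolute constant $K_0$ such that, for $K\ge K_0$ and $0\le a\le1/(48\ell^2)$, the law $P_a$ belongs to $\cP_K$ and (\ref{e:lf}) holds.
\end{lem}

\begin{proof}
We have
\[
\varphi''(u)=\frac{6u^2-2}{(1+u^2)^3}\le\frac6{(1+u^2)^{3/2}}=6v''(u),
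\]
so $\omega=a\varphi-v/(8\ell^2)$ is concave. The ratio $f_{k+1}^a(t)/f_k^a(t)$ is proportional to
\[
\exp\Big\{\omega\Big(\frac{t-k-1}\ell\Big)-\omega\Big(\frac{t-k}\ell\Big)\Big\},
\]
which is nondecreasing in $t$. Also $\rho_k^a\ge e^{-1/8-a}/K\ge1/(2K)$. Hence $P_a\in\cP_K$.

For $0\le x\le1$ we have $e^x\le1+x+x^2\le1+2x$. By (\ref{e:small}),
\[
\KL\{\rho^0(t)\|\rho^a(t)\}=\log z_a(t)-a\sum_k\rho_k^0(t)\varphi_k(t)\le a^2\sum_k\rho_k^0(t)\varphi_k(t)^2\le\frac{6a^2\ell}K .
\]
This is the second inequality in (\ref{e:lf}).

Again by (\ref{e:small}), $1\le z_a\le e^{12a\ell/K}$ and $\theta_k^a/\theta_k^0\le\int f_k^0e^{a\varphi_k}\le e^{12a\ell/K}$. Therefore
\[
f_k^a=\frac{\theta_k^0}{\theta_k^a}\,\frac{f_k^0\,e^{a\varphi_k}}{z_a}\ge f_k^0\exp\Big(a\varphi_k-\frac{24a\ell}K\Big).
\]
Multiply over $k$ and integrate over increasing $K$--tuples. Jensen's inequality and Lemma~\ref{l:loc} give
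\[
\log\frac{\mu_a}{\mu_0}\ge a\Big\{\E_Q\sum_k\varphi_k(X_k)-24\ell\Big\}\ge a(c_0K-24K^{1/3}).
\]
The right side is at least $c_0aK/2$ once $K$ exceeds an absolute constant.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{alo} Alonzo, T. A. and Pepe, M. S. (2005). Assessing accuracy of a continuous screening test in the presence of verification bias. \emph{J. R. Stat. Soc. Ser. C} 54, 173--190.

\bibitem{bol} Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. \emph{Comm. Math. Phys.} 123, 529--534.

\bibitem{cli} Clifton, A., Deb, B., Huang, Y., Spiro, S. and Yoo, S. (2021). Continuously increasing subsequences of random multiset permutations. arXiv:2110.10315.

\bibitem{fer} Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.} 33, 1302--1325.

\bibitem{hry} Hryniv, O. and Velenik, Y. (2004). Universality of critical behaviour in a class of recurrent random walks. \emph{Probab. Theory Related Fields} 130, 222--258.

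\bibitem{iof} Ioffe, D., Shlosman, S. and Velenik, Y. (2015). An invariance principle to Ferrari--Spohn diffusions. \emph{Comm. Math. Phys.} 336, 905--932.

\bibitem{kar} Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem{kha} Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4, 309--318.

\bibitem{lif} Li, J. and Fine, J. P. (2008). ROC analysis with multiple classes and multiple tests: methodology and its application in microarray studies. \emph{Biostatistics} 9, 566--576.

\bibitem{nak} Nakas, C. T. and Yiannoutsos, C. T. (2004). Ordered multiple--class ROC analysis with continuous measurements. \emph{Stat. Med.} 23, 3437--3449.

\bibitem{scu} Scurfield, B. K. (1996). Multiple--event forced--choice tasks in the theory of signal detectability. \emph{J. Math. Psych.} 40, 253--269.

\bibitem{ter} Terpstra, J. T. and Magel, R. C. (2003). A new nonparametric test for the ordered alternative problem. \emph{J. Nonparametr. Stat.} 15, 289--301.

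\bibitem{tca} To Duc, K., Chiogna, M. and Adimari, G. (2015). Bias--corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. arXiv:1510.03225.

\bibitem{knn} To Duc, K., Chiogna, M. and Adimari, G. (2016). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656.

\bibitem{ni} To Duc, K., Chiogna, M. and Adimari, G. (2016). Estimation of the volume under the ROC surface in presence of nonignorable verification bias. arXiv:1610.08805.

\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{zha} Zhang, Y. and Alonzo, T. A. (2016). Inverse probability weighting estimation of the volume under the ROC surface in the presence of verification bias. \emph{Biom. J.} 58, 1338--1356.

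\end{thebibliography}

\end{document}
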